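\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\bc}{\mathbf}
\newcommand{\ms}{\mathsf}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sum Modulo Two with a Common Observation:\\
When Single-Letter Codes Are First-Order Optimal for Sparse Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two transmitters observe $(X,Z)$ and $(Y,Z)$, where $X-Z-Y$ is a Markov chain, and a receiver wants $X\oplus Y$ with vanishing error probability. We consider sparse binary sources: $Z=1$ with probability $\eps$, and $X=Y=0$ when $Z=0$. We determine for which of these sources single-letter schemes, combining Berger--Tung coding, a common description of $Z$, and K\"orner--Marton coding, attain the leading term of the optimal sum-rate as $\eps\to0$. They fail exactly on an explicit open set of parameters. There, new tensor product codes beat them, and their extensions to any fixed number of letters, by a constant factor. We find the coefficient of $\eps\log(1/\eps)$ exactly outside this set, and to within $0.014$ inside it.
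\end{abstract}

\section{Introduction}
K\"orner and Marton showed in 1979 that the modulo two sum of separately observed sources can be cheaper to convey than the sources themselves \cite{KM}. Their linear code has sum-rate $2H(X\oplus Y)$, which can be below the Slepian--Wolf sum-rate $H(X,Y)$ \cite{SW}. Ahlswede and Han combined the two schemes \cite{AH}, and Nair and Wang obtained lower bounds beyond the cut-set bound \cite{NW}. Recently, Tsujino and Watanabe used a multi-letter Ahlswede--Han scheme to determine for which binary sources Slepian--Wolf coding is optimal \cite{TW}.

Sefidgaran and Tchamkerten studied the variant in which both transmitters also observe a variable $Z$ such that $X-Z-Y$ \cite{ST}. By coupling two copies of the sources, they obtained a lower bound on the zero-error sum-rate.

One might expect this variant to have a single-letter solution when a vanishing error probability is allowed. Conditional independence makes random coding optimal when the conditioning variable is the one to be recovered \cite{GP}, or is known to the receiver \cite{Gastpar}. For a variable known to both transmitters, Wagner, Kelly, and Altu\u{g} \cite{WKA} added a common description to the Berger--Tung scheme \cite{Berger,Tung}. Shirani and Pradhan improved on this for sources that nearly share a component \cite{SP}. We know of no earlier improvement for sources that are independent given their common observation.

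In this paper, we show that these schemes are not optimal even when $X$, $Y$, and $Z$ are bits, and even when a K\"orner--Marton layer is added. We work under the vanishing error criterion, with sources that are zero outside a rare event $\{Z=1\}$. For this family we give a necessary and sufficient condition for the single-letter schemes to be optimal to first order in $\Pr(Z=1)\log(1/\Pr(Z=1))$. Our codes treat the \emph{positions} of the rare events, which both transmitters know, as symbols of a large alphabet, and code across these symbols.

Section~\ref{sec:prelim} states the problem and evaluates the known schemes. Section~\ref{sec:main} gives the main result, which is proved in Section~\ref{sec:proofs}. Section~\ref{sec:general} finds the leading term of the sum-rate for a class of sparse sources over larger fields.

\section{Preliminaries}\label{sec:prelim}
Let $X$ and $Y$ take values in a finite field $\mathbb F$ and let $T\triangleq X-Y$. Our main case is $\mathbb F=\mathbb F_2$, where $T=X\oplus Y$. Bold capitals denote blocks of i.i.d.\ copies, logarithms are to base two, and $a^+\triangleq\max\{a,0\}$.

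Transmitter~1 sends an index $M_1(\bc X,\bc Z)$ and transmitter~2 sends an index $M_2(\bc Y,\bc Z)$. The receiver sees only $(M_1,M_2)$. Let $R$ be the infimum of the sum-rates at which it can recover $\bc T$ with error probability tending to zero as the block length grows.

For any block length $n$ and any two such maps,
\begin{equation}\label{eq:AH}
nR\le H(M_1,M_2)+2H(\bc T|M_1,M_2).
\end{equation}
This is the scheme of \cite{AH} applied to blocks. Over many blocks, the pair $(M_1,M_2)$ is conveyed by Slepian--Wolf coding. The transmitters then apply the same linear map to their sources. The difference of the outputs conveys $\bc T$, because linear maps achieve the conditional entropy in source coding with decoder side information \cite{Csiszar}.

A \emph{sparse source} is specified by $\eps\in(0,1/2]$ and two distributions $P,Q$ on $\mathbb F$. The variable $Z$ is Bernoulli$(\eps)$. If $Z=0$ then $X=Y=0$. If $Z=1$ then $X\sim P$ and $Y\sim Q$ independently, and we call the position \emph{active}. Let
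\[
L\triangleq\log\frac1\eps,\qquad \kappa_u\triangleq P(u)Q(u),\qquad
\kappa\triangleq\sum_u\kappa_u,\qquad \kappa^*\triangleq\max_u\kappa_u .
\]

We now describe the known schemes. For blocks of length $\ell$, a \emph{test channel} produces a finite-valued $U=(U_0,U_1,U_2)$ with conditional law $p(u_0|\bc z)\,p(u_1|u_0,\bc x,\bc z)\,p(u_2|u_0,\bc y,\bc z)$. Define
\begin{equation}\label{eq:Rl}
R^{(\ell)}\triangleq\frac1\ell\inf_U\big[I(U;\bc X,\bc Y,\bc Z)+2H(\bc T|U)\big].
\end{equation}
We call $R^{(1)}$ the \emph{single-letter} sum-rate. Taking $U_0$ constant gives the Ahlswede--Han sum-rate, which includes those of Slepian--Wolf and K\"orner--Marton. Requiring $H(T|U)=0$ gives the Berger--Tung sum-rate with the common description of \cite{WKA}. Let $R_{\rm BT}$ be the infimum of the expression in \eqref{eq:Rl} over \emph{all} $\ell$ and all test channels with $H(\bc T|U)=0$.

\begin{proposition}\label{prop:known}
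For all $P,Q$ there is a constant $C$ such that, for all $\eps\le1/2$ and $\ell\ge1$, the sparse source satisfies
\begin{gather}
(1-\kappa^*)\eps L-C\eps\log(2\ell)\le R^{(\ell)}\le(1-\kappa^*)\eps L+C\eps,\label{eq:finite}\\
R_{\rm BT}\ge\big(1-\max\{\kappa^*,\kappa/2\}\big)\eps L.\label{eq:BT}
\end{gather}
\end{proposition}

\section{Main Result}\label{sec:main}
Let $\mathbb F=\mathbb F_2$, $p\triangleq P(1)$, and $q\triangleq Q(1)$. Then $\kappa_0=(1-p)(1-q)$, $\kappa_1=pq$, and $\kappa^*\ge\kappa/2$. By exchanging the transmitters we may assume $p\ge q$.

\begin{theorem}\label{th:main}
For sparse binary sources with $p\ge q$, the limit $c\triangleq\lim_{\eps\to0}R/(\eps L)$ exists and is at most $1-\kappa^*$.
\begin{enumerate}
\item[(a)] If $p\le1/2$ or $q\ge1/2$, then $c=1-\kappa^*$.
\item[(b)] If $p>1/2>q$, let $\gamma\triangleq q(1-p)(1-2q)(2p-1)$. Then $c<1-\kappa^*$ if and only if
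\begin{equation}\label{eq:threshold}
(p-q)\,|p+q-1|<\gamma .
\end{equation}
Moreover,
\begin{equation}\label{eq:bounds}
\max\Big\{\kappa^*,\frac\kappa2+\frac\gamma2\Big\}\le1-c\le
\max\Big\{\kappa^*,\frac\kappa2+\frac{\gamma}{2(p-q)}\Big\}.
\end{equation}
\end{enumerate}
\end{theorem}

By Proposition~\ref{prop:known}, we have $R^{(1)}=R+o(\eps L)$ except on the open set where $p>1/2>q$ and \eqref{eq:threshold} holds. This set contains the segment $p=1-q$, $0<q<1/2$. On it, $R^{(\ell)}/R$ tends to a constant larger than one for every fixed $\ell$, and even for $\ell=\eps^{-o(1)}$. The same is true of $R_{\rm BT}/R$, so test channels that determine $\bc T$ exactly are suboptimal at every length.

For example, when $p=3/4$ and $q=1/4$,
\[
\frac{102}{128}\le c\le\frac{103}{128},\qquad\text{whereas}\qquad 1-\kappa^*=\frac{104}{128}.
\]
We do not determine $c$ exactly when \eqref{eq:threshold} holds, but the bounds in \eqref{eq:bounds} are close. With $\eta\triangleq(1-p+q)/2$ we have $p-q=1-2\eta$ and $\gamma\le\eta^2(1-2\eta)^2$. The bounds therefore differ by at most $\eta^3(1-2\eta)\le27/2048<0.014$. On the segment $p=1-q$ they give $1-\kappa^*-c\sim q^2/2$ as $q\to0$.

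The suboptimality does not depend on the zeros in the source distribution. By \eqref{eq:AH} and Fano's inequality, $R$ is an infimum of continuous functions of this distribution, so it is upper semicontinuous. The rate $R^{(\ell)}$ is continuous, since conditional entropy has a modulus of continuity that does not depend on the conditioning alphabet \cite{AF}. Hence, for each $\ell$, the inequality $R<R^{(\ell)}$ also holds for some binary sources $X-Z-Y$ of full support.

\section{Proofs}\label{sec:proofs}
Locating an active position costs about $L$ bits, while describing its symbols costs $O(1)$ bits. This leads to the following problem.

Let $V=(V_1,\dots,V_t)$ be i.i.d.\ uniform on a set of size $m\ge2$. Let the \emph{marks} $(x_j,y_j)$, $1\le j\le t$, be i.i.d.\ with law $P\times Q$ and independent of $V$. Let $\mc D\triangleq\{j:x_j\ne y_j\}$. A \emph{position code} is a pair of maps $F_1=f_1(x,V)$ and $F_2=f_2(y,V)$. Its \emph{rate} and \emph{deficiency} are
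\[
\rho\triangleq\frac{H(F_1,F_2|x,y)}{t\log m},\qquad
\delta\triangleq\frac{H(V_{\mc D}|F_1,F_2,x,y)}{t\log m}.
\]
The next two lemmas hold over any finite field. They are proved, along with Proposition~\ref{prop:known}, at the end of this section.

\begin{lemma}\label{lem:reduction}
For sparse sources, the limit $c=\lim_{\eps\to0}R/(\eps L)$ exists. Every position code satisfies $c\le\rho+2\delta$, and there is a sequence of position codes with $\rho\to c$ and $\delta\to0$.
\end{lemma}

Call $P$ and $Q$ \emph{similarly ordered} if $(P(u)-P(v))(Q(u)-Q(v))\ge0$ for all $u,v$.

\begin{lemma}\label{lem:coupling}
If $P$ and $Q$ are similarly ordered, then the sparse source satisfies $R\ge(1-\max\{\kappa^*,\kappa/2\})\eps L$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Fix $u$ with $\kappa_u=\kappa^*$, take $t=1$, and let each transmitter send $V_1$ unless its mark is $u$. This code has $\rho=1-\kappa^*$ and $\delta=0$, so $c\le1-\kappa^*$. In case (a), $P$ and $Q$ are similarly ordered, and Lemma~\ref{lem:coupling} gives equality.

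From now on $p>1/2>q$. Put
\[
\alpha\triangleq(1-p)q,\qquad\beta\triangleq p(1-q),\qquad\Delta\triangleq\beta-\alpha=p-q .
\]
Thus $\alpha$ and $\beta$ are the probabilities of the marks $(0,1)$ and $(1,0)$. We have
\[
\alpha\le\kappa_0,\kappa_1\le\beta,\qquad
\gamma=(\kappa_0-\alpha)(\kappa_1-\alpha),\qquad
\kappa_1-\kappa_0=p+q-1 .
\]
The proof has four parts. Part $i$ gives a code for the left inequality in \eqref{eq:bounds}. Part $ii$ gives a code that shows $c<1-\kappa^*$ under \eqref{eq:threshold}. Parts $iii$ and $iv$ prove the right inequality in \eqref{eq:bounds}. When \eqref{eq:threshold} fails, the right side of \eqref{eq:bounds} equals $\kappa^*$, so these parts prove (b).

\smallskip
\noindent\emph{i. A tensor product code.}
Our codes are linear over a finite field $\mathbb K$ with distinct elements $e_1,\dots,e_t$. Each $V_j$ is a vector over $\mathbb K$. The transmitters send the cosets of $V$ modulo subspaces $\mc K_1(x)$ and $\mc K_2(y)$. The receiver then knows exactly the coset of $V$ modulo the intersection, so
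\begin{equation}\label{eq:linear}
1-\rho=\frac{\mathbb E\dim\big(\mc K_1(x)\cap\mc K_2(y)\big)}{\text{dimension of the space of }V}.
\end{equation}

Let $S_{ab}\triangleq\{j:x_j=a,\ y_j=b\}$, $r\triangleq\lceil\alpha t+t^{2/3}\rceil$, and $s\triangleq\lceil\beta t+t^{2/3}\rceil$. Call the marks \emph{typical} if $|S_{01}|\le r$ and $|S_{10}|\le s$. We will check that, for typical marks, every vector in the intersection has zero components on $\mc D$. Then $V_{\mc D}$ is determined for these marks, and Hoeffding's inequality gives
\begin{equation}\label{eq:def}
\delta\le2\exp(-2t^{1/3})=o(1/t).
\end{equation}

Let $\ms G$ be the matrix with rows $(e_1^i,\dots,e_t^i)$ for $0\le i<r$, and let $\ms G'$ have these rows for $r\le i<s$. By the Vandermonde determinant, a vector in $\ker\ms G$ with at most $r$ nonzero entries is zero. So is a vector in $\ker\ms G\cap\ker\ms G'$ with at most $s$ nonzero entries.

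For $I,J\subseteq\{1,\dots,t\}$, let $\mc W(I,J)$ be the space of $t\times t$ matrices that are supported on $I\times J$ and whose rows and columns all lie in $\ker\ms G$. It is a tensor product of two shortened generalized Reed--Solomon codes, and has dimension $(|I|-r)^+(|J|-r)^+$. For a mark vector $z\in\{0,1\}^t$ put $\mc W(z)\triangleq\mc W(\{j:z_j=0\},\{j:z_j=1\})$. Then, by the law of large numbers,
\begin{equation}\label{eq:dimW}
\mc W(x)\cap\mc W(y)=\mc W(S_{00},S_{11}),\qquad
\mathbb E\dim\mc W(S_{00},S_{11})=\gamma t^2+o(t^2).
\end{equation}

Now let $V=(\ms A,\ms B)$ be a pair of $t\times t$ matrices, where $V_j$ consists of column $j$ of $\ms A$ and row $j$ of $\ms B$. (Storing slices of a matrix at different nodes is familiar from regenerating codes \cite{RSK}.) Let $\mc N(z)$ be the subspace on which column $j$ of $\ms A$ vanishes whenever $z_j=1$, and row $j$ of $\ms B$ vanishes whenever $z_j=0$. Note that $\mc N(x)\cap\mc N(y)$ has zero components on $\mc D$. Both transmitters use
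\[
\mc K_1(z)=\mc K_2(z)\triangleq\mc N(z)+\{(\ms W,\ms W):\ms W\in\mc W(z)\}.
\]
For all marks, the intersection contains
\begin{equation}\label{eq:hidden1}
\big(\mc N(x)\cap\mc N(y)\big)\oplus\{(\ms W,\ms W):\ms W\in\mc W(S_{00},S_{11})\}.
\end{equation}
The sum is direct because the rows of $\ms B$ indexed by $S_{00}$ vanish on $\mc N(x)$. The space \eqref{eq:hidden1} has zero components on $\mc D$.

For typical marks the intersection contains nothing else. Suppose that $\nu+(\ms W,\ms W)=\nu'+(\ms W',\ms W')$ with $\nu\in\mc N(x)$, $\nu'\in\mc N(y)$, $\ms W\in\mc W(x)$, and $\ms W'\in\mc W(y)$. Then $\ms W$ and $\ms W'$ agree on the rows in $S_{00}$ and on the columns in $S_{11}$.

A column of $\ms W$ indexed by $S_{10}$ vanishes on $S_{00}$, because the same column of $\ms W'$ is zero. It is thus supported on $S_{01}$, and so it is zero. The columns of $\ms W$ indexed by $S_{11}$ equal those of $\ms W'$, so they are supported on $S_{00}$. Hence $\ms W\in\mc W(S_{00},S_{11})$. The same argument applied to the rows of $\ms W'$ gives $\ms W'\in\mc W(S_{00},S_{11})$. It follows that $\ms W=\ms W'$ and $\nu=\nu'$.

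The first summand in \eqref{eq:hidden1} has dimension $t(|S_{00}|+|S_{11}|)$, and the whole space has dimension $2t^2$. By \eqref{eq:linear} and \eqref{eq:dimW}, $1-\rho\ge(\kappa+\gamma)/2-o(1)$ as $t\to\infty$. Together with \eqref{eq:def} and Lemma~\ref{lem:reduction}, this proves the left inequality in \eqref{eq:bounds}.

\smallskip
\noindent\emph{ii. A code that reaches the threshold.}
Exchanging the transmitters and complementing all marks preserves $\alpha$, $\beta$, and $\mc D$, and exchanges $\kappa_0$ with $\kappa_1$. We may thus assume $\kappa^*=\kappa_1$.

On average, $\mc N(x)\cap\mc N(y)$ accounts for a fraction $\kappa_1$ of the entries of $\ms B$ but only a fraction $\kappa_0$ of those of $\ms A$. We therefore shrink $\ms A$ to $d\triangleq s-r=\Delta t+O(1)$ rows, and use additional matrices of the second kind to preserve decodability.

Let $V=(\ms A;\ms B^0,\dots,\ms B^t)$, where $\ms A$ is $d\times t$ and each $\ms B^k$ is $t\times t$. The symbol $V_j$ consists of column $j$ of $\ms A$ and row $j$ of every $\ms B^k$. Define $\mc N(z)$ as before, with the row condition imposed on every $\ms B^k$. Put $y_0\triangleq1$ and
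\[
\psi_y(\ms W)\triangleq(\ms G'\ms W;\ y_0\ms W,\ y_1\ms W,\dots,y_t\ms W).
\]
The transmitters use
\begin{align*}
\mc K_1(x)&\triangleq\mc N(x)+\big\{(\ms G'\ms W^0;\ms W^0,\dots,\ms W^t):
\text{ all }\ms W^k\in\mc W(x),\text{ and row $k$ of $\ms W^k$ is zero for }k\ge1\big\},\\
\mc K_2(y)&\triangleq\mc N(y)+\psi_y(\mc W(y)).
\end{align*}
If $\ms W\in\mc W(S_{00},S_{11})$, then row $k$ of $y_k\ms W$ is zero for every $k\ge1$, since $y_k=1$ implies $k\notin S_{00}$. The intersection therefore contains
\begin{equation}\label{eq:hidden2}
\big(\mc N(x)\cap\mc N(y)\big)\oplus\psi_y\big(\mc W(S_{00},S_{11})\big),
\end{equation}
which has zero components on $\mc D$.

Again the intersection contains nothing else for typical marks. Write one of its elements as
\[
\nu+(\ms G'\ms W^0;\ms W^0,\dots,\ms W^t)=\nu'+\psi_y(\ms W),
\]
according to the two definitions. On the rows in $S_{00}$ we have $\ms W^k=y_k\ms W$ for all $k\ge0$. Hence $\ms W^k-y_k\ms W^0$ is supported on the rows in $S_{01}$. Its columns lie in $\ker\ms G$, so
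\begin{equation}\label{eq:copies}
\ms W^k=y_k\ms W^0\qquad\text{for all }k .
\end{equation}
For $k\in S_{01}$ we have $y_k=1$, and \eqref{eq:copies} shows that row $k$ of $\ms W^0$ is zero. Thus $\ms W^0$ is supported on the rows in $S_{00}$, where it equals $\ms W$.

It follows that $\ms E\triangleq\ms W-\ms W^0$ is supported on $S_{10}\times(S_{01}\cup S_{11})$, and that its rows and columns lie in $\ker\ms G$. Comparing the $\ms A$-components shows that its columns indexed by $S_{11}$ also lie in $\ker\ms G'$. Since $|S_{10}|\le s$, these columns are zero. Each row of $\ms E$ is then supported on $S_{01}$, so $\ms E=0$. Hence $\ms W=\ms W^0\in\mc W(S_{00},S_{11})$, and \eqref{eq:copies} gives $\nu=\nu'$.

The first summand in \eqref{eq:hidden2} has dimension $d|S_{00}|+t(t+1)|S_{11}|$. Therefore
\[
1-\rho\ge\frac{dt\kappa_0+t^2(t+1)\kappa_1+\gamma t^2+o(t^2)}{t\,(d+t(t+1))}
=\kappa_1+\frac{\gamma-\Delta(\kappa_1-\kappa_0)+o(1)}{t}.
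\]
Condition \eqref{eq:threshold} says that $\gamma>\Delta(\kappa_1-\kappa_0)$. By \eqref{eq:def}, we then have $\rho+2\delta<1-\kappa_1$ for large $t$, and Lemma~\ref{lem:reduction} gives $c<1-\kappa^*$.

\smallskip
\noindent\emph{iii. Inequalities satisfied by every position code.}
Take any position code, linear or not, and measure entropy in units of $t\log m$. For fixed marks and $\mc A\subseteq\{1,\dots,t\}$, let
\[
a_x(\mc A)\triangleq H(V_{\mc A}|F_1,V_{\mc A^c}),\qquad
b_y(\mc A)\triangleq H(V_{\mc A}|F_2,V_{\mc A^c}),\qquad
g_{xy}(\mc A)\triangleq H(V_{\mc A}|F_1,F_2,V_{\mc A^c}).
\]
For $\mc A\subseteq\mc B$ the chain rule gives
\begin{equation}\label{eq:incr}
a_x(\mc B)-a_x(\mc A)=H(V_{\mc B\setminus\mc A}|F_1,V_{\mc B^c}),
\end{equation}
and likewise for $b_y$ and $g_{xy}$. These increments lie between $0$ and $|\mc B\setminus\mc A|/t$. Since conditioning reduces entropy, the three functions are supermodular, and each increment of $g_{xy}$ is at most the corresponding increment of $a_x$ and of $b_y$. Also $a_x(\mc A)=|\mc A|/t-H(F_1|V_{\mc A^c})$, and likewise for the other two. Subadditivity then gives
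\begin{equation}\label{eq:pair}
a_x(\mc A)+b_y(\mc A)\le|\mc A|/t+g_{xy}(\mc A).
\end{equation}

We average over the marks and over random sets $\mc A$. In each case the triples $(x_j,y_j,1\{j\in\mc A\})$ are i.i.d.\ and independent of $V$. Define
\begin{align*}
a(s_0,s_1)&\triangleq\mathbb E\,a_x(\mc A),&&\text{where }\Pr(j\in\mc A,\ x_j=i)=s_i,\\
b(s_0,s_1)&\triangleq\mathbb E\,b_y(\mc A),&&\text{where }\Pr(j\in\mc A,\ y_j=i)=s_i,\\
g(s_0,s_1)&\triangleq\mathbb E\,g_{xy}(\mc A),&&\text{where }\mc A\cap\mc D=\emptyset\text{ and }\Pr(j\in\mc A,\ x_j=y_j=i)=s_i,
\end{align*}
for $i=0,1$. These functions have the following properties.
\begin{enumerate}
\item[1)] The functions $a$ and $b$ are convex in each argument, with slope at most one. For fixed marks, the expectation is a multilinear polynomial in the inclusion probabilities. Its mixed second derivatives are nonnegative by supermodularity, so it is convex along nonnegative directions (a standard observation, see \cite{CCPV}). The slope bound follows from \eqref{eq:incr}.
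\item[2)] When the arguments increase, $g$ increases by no more than $a$ does, and by no more than $b$ does. In particular $g\le\min\{a,b\}$. Indeed, the random sets defining $g$ can be chosen nested, and they also serve to define $a$ and $b$ at the same arguments.
\item[3)] For $0\le w\le\beta$, we have $a(\alpha,w)+b(w,\alpha)\le\alpha+w+\delta$. To see this, let $\mc A$ contain $S_{01}$, and each element of $S_{10}$ with probability $w/\beta$. Then $\mc A\subseteq\mc D$, so $\mathbb E\,g_{xy}(\mc A)\le\delta$, and \eqref{eq:pair} applies.
\item[4)] We have $1-\rho=g(\kappa_0,\kappa_1)+\delta$. This is the chain rule for $H(V|F_1,F_2,x,y)$, with $V_{\mc D}$ taken first.
\end{enumerate}

\smallskip
\noindent\emph{iv. The converse.}
Let $\theta_i\triangleq(\kappa_i-\alpha)/\Delta\in[0,1]$, so that $\theta_0\theta_1\Delta=\gamma/\Delta$. Put
\[
g^*\triangleq g(\kappa_0,\kappa_1),\quad g_0\triangleq g(\alpha,\alpha),\quad
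u\triangleq a(\alpha,\beta)-g_0,\quad v\triangleq b(\beta,\alpha)-g_0,\quad
e\triangleq\alpha+\delta/2-g_0 .
\]
Property 3 with $w=\alpha$, combined with Property 2, gives $e\ge0$. With $w=\beta$ it gives
\begin{equation}\label{eq:uv}
u+v\le\Delta+2e .
\end{equation}
By Properties 1 and 2,
\begin{align*}
g(\alpha,\kappa_1)-g_0&\le a(\alpha,\kappa_1)-a(\alpha,\alpha)
\le\theta_1\big[a(\alpha,\beta)-a(\alpha,\alpha)\big]\le\theta_1\min\{u,\Delta\},\\
g^*-g(\alpha,\kappa_1)&\le b(\kappa_0,\kappa_1)-b(\alpha,\kappa_1)
\le\theta_0\big[b(\beta,\kappa_1)-b(\alpha,\kappa_1)\big]
\le\theta_0\big[b(\beta,\alpha)+\theta_1\Delta-g(\alpha,\kappa_1)\big].
\end{align*}
Combining these two lines gives \eqref{eq:I} below. Exchanging the roles of the transmitters and of the two arguments gives \eqref{eq:II}:
\begin{align}
g^*&\le g_0+(1-\theta_0)\theta_1\min\{u,\Delta\}+\theta_0v+\theta_0\theta_1\Delta,\label{eq:I}\\
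g^*&\le g_0+\theta_1u+(1-\theta_1)\theta_0\min\{v,\Delta\}+\theta_0\theta_1\Delta.\label{eq:II}
\end{align}

Suppose first that $\theta_1-\theta_0\ge\theta_0\theta_1$. Then $(1-\theta_0)\theta_1\ge\theta_0$, and so $\theta_0\le1/2$. Substitute $v\le\Delta+2e-\min\{u,\Delta\}$ in \eqref{eq:I}. The resulting coefficient of $\min\{u,\Delta\}$ is nonnegative, so
\[
g^*\le g_0+2\theta_0e+\theta_1\Delta\le\kappa_1+\delta/2 .
\]
In the same way, \eqref{eq:II} gives $g^*\le\kappa_0+\delta/2$ if $\theta_0-\theta_1\ge\theta_0\theta_1$.

Otherwise $|\theta_1-\theta_0|<\theta_0\theta_1$. Replace the minima by $u$ and $v$. The coefficient of $u$ is then smaller than that of $v$ in \eqref{eq:I}, and larger in \eqref{eq:II}. In both, the two coefficients add up to $\theta_0+\theta_1-\theta_0\theta_1\le1$. Some convex combination of \eqref{eq:I} and \eqref{eq:II} has equal coefficients, and \eqref{eq:uv} yields
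\[
g^*\le g_0+\frac{\theta_0+\theta_1-\theta_0\theta_1}{2}(\Delta+2e)+\theta_0\theta_1\Delta
\le\frac\kappa2+\frac{\gamma}{2\Delta}+\frac\delta2 .
\]
In all cases, Property 4 gives $1-\rho\le\max\{\kappa^*,\kappa/2+\gamma/(2\Delta)\}+3\delta/2$. Applying this to the sequence of codes in Lemma~\ref{lem:reduction} proves the right inequality in \eqref{eq:bounds}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
Fix $m\ge2$. For small $\eps$, let $b=m^k$ be the largest power of $m$ with $\lambda\triangleq\eps b\le1/L$. Then $\lambda>1/(mL)$ and $\log b=(1-o(1))L$. Cut a block of length $n=Nb$ into $N$ bins of length $b$. Call a bin empty, single, or crowded if it has zero, one, or more active positions. Let $\Theta$ record the status of every bin and all source symbols in the crowded bins.

The status of a bin has entropy $O(\lambda\log L)$. The expected number of active positions in crowded bins is at most $N\lambda^2$, and each can be described with $O(L)$ bits. Hence $H(\Theta)=O(n\eps\log L)$. The number $J$ of single bins has mean $n\eps(1-\eps)^{b-1}=(1-o(1))n\eps$. Given $\Theta$, the offsets of the active positions within the single bins are i.i.d.\ uniform on $b$ values. Their source symbols are i.i.d.\ with law $P\times Q$ and independent of the offsets. These symbols play the role of marks.

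Take a position code with parameters $t,m,\rho,\delta$. Each transmitter sends its marks and the part of $\Theta$ that it observes. The single bins are put in groups of $t$, and the fewer than $t$ remaining offsets are sent uncoded. In each group, the offsets are written with $k$ digits in base $m$, and the code is applied to each of the $k$ vectors of digits. The block $\bc T$ is determined by $\Theta$, the marks, and the offsets whose marks differ. Hence
\[
H(M_1,M_2)\le\rho\,n\eps L+O(n\eps\log L)+tL,\qquad H(\bc T|M_1,M_2)\le\delta\,n\eps L .
\]
Apply \eqref{eq:AH}, and let $N\to\infty$ and then $\eps\to0$. This gives
\begin{equation}\label{eq:limsup}
\limsup_{\eps\to0}\frac{R}{\eps L}\le\rho+2\delta .
\end{equation}
In particular, $R/(\eps L)$ is bounded as $\eps\to0$.

Conversely, form the bins with $m=2$. Fix $\eps$, and take schemes with sum-rate $R+o_n(1)$ and vanishing error probability. Given any value of $\Theta$ with $J\ge1$, the pair $(M_1,M_2)$ is a position code for $J$ symbols on an alphabet of size $b$. Call its rate and deficiency $\rho_\Theta$ and $\delta_\Theta$. The offsets whose marks differ can be read from $\bc T$, so by Fano's inequality
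\[
\mathbb E[J\rho_\Theta]\log b\le H(M_1,M_2)\le nR+o(n),\qquad
\mathbb E[J\delta_\Theta]\log b\le H(\bc T|M_1,M_2)=o(n).
\]
Divide by $\mathbb E[J]\log b$ and take $n$ large. For each small $\eps$, some value of $\Theta$ then gives a position code with
\[
\rho+L\delta\le\frac{R}{\eps L}+o(1),
\]
where $o(1)$ refers to $\eps\to0$. Along a sequence that attains $\liminf R/(\eps L)$, these codes have $\delta\to0$ and $\limsup\rho\le\liminf R/(\eps L)$. Together with \eqref{eq:limsup}, this proves all three claims.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coupling}]
As in \cite{ST}, we combine messages from two copies of the sources. Here the copies share $Z$, and their coupling does not depend on the scheme.

Let $\mu\triangleq\min\{\kappa,2(\kappa-\kappa^*)\}$. There is a symmetric nonnegative matrix $\pi(u,v)$ with zero diagonal and total mass $\mu$, whose row $u$ sums to at most $\kappa_u$. If some $\kappa_u\ge\kappa/2$, take $\pi(u,v)=\pi(v,u)=\kappa_v$ for $v\ne u$, and zero elsewhere. Otherwise, place arcs of lengths $\kappa_u$ around a circle of circumference $\kappa$, and let $\pi(u,v)$ be the measure of the points of arc $u$ whose antipode lies in arc $v$.

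Define $(X,Y,\tilde X,\tilde Y)$ to be zero when $Z=0$. Given $Z=1$, let it equal
\begin{align}
(u,u,v,v)&\quad\text{with probability }\pi(u,v),\label{eq:c1}\\
(u,v,v,u)&\quad\text{with probability }\pi(u,v),\label{eq:c2}
\end{align}
for all $u\ne v$. Put the remaining mass on outcomes with $(\tilde X,\tilde Y)=(X,Y)$, in such a way that $(X,Y)\sim P\times Q$. This is possible because similar ordering implies $\pi(u,v)\le\min\{\kappa_u,\kappa_v\}\le P(u)Q(v)$.

The pair $(\tilde X,\tilde Y)$ has law $P\times Q$ because $\pi$ is symmetric. So does $(X,\tilde Y)$, because replacing $Y$ by $\tilde Y$ exchanges the values $(u,u)$ and $(u,v)$ between \eqref{eq:c1} and \eqref{eq:c2}.

Let $D\triangleq1\{X\ne Y\}=1\{\tilde X\ne\tilde Y\}$ and $E\triangleq1\{X\ne\tilde Y\}$. Then $\Pr(D=1)=(1-\kappa)\eps$, $\Pr(D=0,E=1)=\mu\eps$, and $\Pr(D=0)\ge\mu$. Hence
\begin{equation}\label{eq:DE}
H(D)+\tfrac12H(E|D)\ge(1-\kappa+\mu/2)\,\eps L=\big(1-\max\{\kappa^*,\kappa/2\}\big)\eps L .
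\end{equation}

Apply a scheme to both copies, obtaining $M=(M_1,M_2)$ and $\tilde M=(\tilde M_1,\tilde M_2)$. With vanishing error probability, the decoder recovers $\bc D$ from $M$ and $\bc E$ from $(M_1,\tilde M_2)$. Since $(M,\bc D)$ and $(\tilde M,\bc D)$ have the same law,
\[
H(M)\ge I(M;\bc D)+\tfrac12H(M,\tilde M|\bc D)\ge H(\bc D)+\tfrac12H(\bc E|\bc D)-o(n).
\]
The lemma follows from \eqref{eq:DE}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:known}]
Write $S\triangleq(\bc X,\bc Y,\bc Z)$ for a block of length $\ell$.

We first prove \eqref{eq:BT}. Use the coupling above without the outcomes \eqref{eq:c2}. It exists for all $P,Q$, both copies have the law of the source, and \eqref{eq:DE} still holds. Draw one $U_0$ from $\bc Z$. Then draw $(U_1,U_2)$ from $S$ and $(\tilde U_1,\tilde U_2)$ from $\tilde S$, independently.

Given $\bc Z$, the support of $(\bc X,\bc Y)$ is a product set, so $(\bc X,\tilde{\bc Y},\bc Z)$ lies in the support of the source. If $H(\bc T|U)=0$, it follows that $(U_0,U_1,\tilde U_2)$ determines $\bc E$. Hence
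\begin{align*}
H(\bc E|\bc D)&\le I(U_0,U_1,U_2,\tilde U_1,\tilde U_2;S,\tilde S|\bc D)\\
&\le I(U_0;S|\bc D)+I(U_1,U_2;S|U_0,\bc D)+I(\tilde U_1,\tilde U_2;\tilde S|U_0,\bc D)\le2I(U;S|\bc D).
\end{align*}
Since $I(U;S)=H(\bc D)+I(U;S|\bc D)$, inequality \eqref{eq:BT} follows from \eqref{eq:DE}.

For the upper bound in \eqref{eq:finite}, fix $u$ with $\kappa_u=\kappa^*$ and take $U_1=X-uZ$ and $U_2=Y-uZ$ at each position. This pair determines $T$ and is nonzero with probability $(1-\kappa^*)\eps$. Its entropy is therefore $(1-\kappa^*)\eps L+O(\eps)$.

For the lower bound we may assume $\ell\eps\le1/2$, since otherwise $\log(2\ell)>L$. Implied constants depend only on $P$ and $Q$. We have
\[
I(U;S)+2H(\bc T|U)=H(S)-H(S|U,\bc T)+H(\bc T|U)
\]
and $H(S)\ge\ell\eps L$. It thus suffices to show that
\begin{equation}\label{eq:goal}
H(S|U,\bc T)-H(\bc T|U)\le\kappa^*\ell\eps L+O(\ell\eps\log2\ell).
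\end{equation}

For a block $s$ of positive probability $w_s$, let $p_s$ be the law of $U$ given $S=s$, and let $\mathbb E_s$ denote expectation under $p_s$. Let $o$ be the zero block, so that $w_o\ge1-\ell\eps\ge1/2$. Let $(i,u,v)$ be the block whose only active position is $i$, with symbols $(u,v)$. Its probability is $\eps'P(u)Q(v)$, where $\eps'\triangleq\eps(1-\eps)^{\ell-1}\in[\eps/2,\eps]$. For a set $\mc S$ of blocks, define
\[
\Gamma_s(\mc S)\triangleq\sum_{s'\in\mc S}\frac{w_{s'}p_{s'}(U)}{w_sp_s(U)},\qquad
\phi_s\triangleq\mathbb E_s\Big(\log\frac{p_o(U)}{\eps\,p_s(U)}\Big)^+ .
\]
Note that $\mathbb E_s\Gamma_s(\mc S)\le\Pr(S\in\mc S)/w_s$. Let $[s]$ be the set of blocks that give the same $\bc T$ as $s$. Then
\[
H(S|U,\bc T)=\sum_sw_s\,\mathbb E_s\log\Gamma_s([s]),
\]
and by Jensen's inequality the term of $s$ is at most $w_s\log(\Pr(S\in[s])/w_s)$. We bound these terms in four groups.
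\begin{itemize}
\item The term of $o$ is $O(\ell\eps)$.
\item A block with $k\ge2$ active positions has $\log(1/w_s)=O(kL)$. These blocks contribute $O(\ell^2\eps^2L)$ in total. This is $O(\ell\eps\log2\ell)$, because $\ell\eps L\le1+\log\ell$.
\item If $s=(i,u,v)$ with $u\ne v$, then $\Pr(S\in[s])\le\eps$. These blocks contribute $O(\ell\eps)$.
\item If $s=(i,u,u)$, split $\Gamma_s([s])$ into the summand of $o$ and a remainder, whose mean is $O(\ell)$. Using $\log(a+b)\le(\log a)^++\log(1+b)$, the term of $s$ is at most $w_s(\phi_s+O(\log2\ell))$.
\end{itemize}

To bound $H(\bc T|U)$ from below, keep only the blocks $s=(i,u,v)$ with $u\ne v$. For these,
\[
\frac1{\Pr(S\in[s]\,|\,U)}\ge\max\Big\{1,\frac{p_o(U)}{2\eps\,p_s(U)\,\Gamma_s([s])}\Big\}.
\]
Here $\Gamma_s([s])\ge1$ has mean $O(1)$. Each such block therefore contributes at least $w_s(\phi_s-O(1))$.

Put $\sigma(u,v)\triangleq P(u)Q(v)$ for $u=v$, and $\sigma(u,v)\triangleq-P(u)Q(v)$ for $u\ne v$. By the above, \eqref{eq:goal} follows if, for each $i$,
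\begin{equation}\label{eq:round}
\sum_{u,v}\sigma(u,v)\,\phi_{(i,u,v)}\le\kappa^*L+3,
\end{equation}
where the sum runs over the supports of $P$ and $Q$.

Fix $i$. The blocks $(i,u,v)$ all have the same $\bc z$. Draw one $U_0$ for this $\bc z$, and then one $U_1$ for each $u$ and one $U_2$ for each $v$. By the product form of the test channel,
\[
\log\big(p_{(i,u,v)}/p_o\big)=\omega+\xi_u+\zeta_v,
\]
where the summands are the log-likelihood ratios of the three factors and may equal $+\infty$. The negative part of each has mean at most one, since $\mathbb E_{p'}\log(1+p''/p')\le1$ for any two distributions $p',p''$. Hence $\phi_{(i,u,v)}$ is within $3$ of
\[
\mathbb E\big(L-\omega^+-\xi_u^+-\zeta_v^+\big)^+
=\mathbb E\int_0^L1\{\omega^++\xi_u^+\le\tau\}\,1\{\zeta_v^+\le L-\tau\}\,d\tau .
\]
This is the threshold rounding used for bipartite vertex covers. It reduces \eqref{eq:round} to the claim that $\sigma$ sums to at most $\kappa^*$ over every product set $\mc U\times\mc V$.

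The claim is clear if $\mc U\cap\mc V$ is empty. Otherwise, let $v$ maximize $\kappa_v$ over $\mc U\cap\mc V$. For every other $u$ in this intersection,
\[
P(u)Q(v)+P(v)Q(u)\ge2\sqrt{\kappa_u\kappa_v}\ge\kappa_u .
\]
Thus $\sigma(u,u)+\sigma(u,v)+\sigma(v,u)\le0$, and the sum is at most $\kappa_v\le\kappa^*$.
\end{proof}

\section{Generalization to Larger Fields}\label{sec:general}
For similarly ordered binary sources, single-letter coding is optimal to first order. Over larger fields this is no longer so, and the coefficient can be found exactly.

\begin{theorem}\label{th:general}
Consider computing $X-Y$ for a sparse source over a finite field $\mathbb F$. If $P$ and $Q$ are similarly ordered, and in particular if $P=Q$, then
\[
\lim_{\eps\to0}\frac{R}{\eps L}=1-\max\{\kappa^*,\kappa/2\}.
\]
For such sources and any fixed $\ell$, we have $R^{(\ell)}=R+o(\eps L)$ if and only if $\kappa^*\ge\kappa/2$.
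\end{theorem}

For example, if $P$ and $Q$ are uniform on $\mathbb F_3$, the optimal coefficient is $5/6$, whereas that of $R^{(\ell)}$ is $8/9$ for every fixed $\ell$.

\begin{proof}[Proof of Theorem~\ref{th:general}]
The lower bound is Lemma~\ref{lem:coupling}. The first position code in the proof of Theorem~\ref{th:main} works over any field and gives $c\le1-\kappa^*$.

For the other bound, take $t=1$ and $V_1=(V',V'')\in\mathbb F^2$. A transmitter with mark $u$ sends the Reed--Solomon symbol $V'+uV''$. If the marks differ, the two messages determine $V_1$. If they agree, the messages coincide and carry half of the entropy of $V_1$. Thus $\delta=0$ and $\rho=1-\kappa/2$, and Lemma~\ref{lem:reduction} gives $c\le1-\kappa/2$. The last claim follows from \eqref{eq:finite}.
\end{proof}

\end{document}
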